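# Transmit Power and Critical Skipping Period of Sparse One-Bit Federated Learning Over-the-Air with Noise-Dominated Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse one-bit analog aggregation (SOBAA) sends each layer only in some rounds, as a sign vector whose scale is carried by the signal amplitude. The remainder is kept in an error-feedback memory. This work asks at what amplitude the loop settles, and how rarely a layer can be sent before skipping costs power. We assume additive gradient noise with independent, symmetric, sub-Gaussian entries of root-mean-square (RMS) size $\sigma$. Consider a wide layer that is sent every $M$ rounds with learning rate $\lambda$, and whose mean gradient $\mu$ is nearly constant with RMS size far below $\sigma/\sqrt M$. We prove that its long-run amplitude concentrates at $\lambda\max\{\sqrt M\sigma,\,M\|\mu\|_\infty\}$. In this regime, the energy per round is asymptotically constant up to the critical period $M_\star=\sigma^2/\|\mu\|_\infty^2$ and proportional to $M$ beyond it. For a constant gradient, no one-bit encoder with the same transmission rate and sublinear memory growth has a smaller leading-order energy beyond $M_\star$. For time-varying gradients that stay below the same threshold by an explicit margin, we bound the memory per entry independently of the layer width. With Gaussian noise, this bound extends to fading-triggered schedules, retaining asymptotically at least a fraction $\pi/4$ of the admissible period.**

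***Index Terms*—Error feedback, federated learning over-the-air, one-bit quantization, power control, reflected random walk**

## I. Introduction

Federated learning (FL) trains one model on data that remain on many devices. In FL over the air (FLOA), the devices transmit together, and the channel adds their updates. The uplink load can be reduced further by quantizing each entry to its sign and by omitting parts of the update. Error feedback [2], [3] stores what was not sent and adds it to later updates.

Oh *et al.* [1] combined these measures in sparse one-bit analog aggregation (SOBAA). In each round, the parameter server (PS) selects some layers. For each selected layer, every device sends the signs of its compensated gradient, multiplied by the mean absolute entry. This magnitude scaling factor is the amplitude of the radio signal. It therefore fixes the transmit power, and the PS must predict it before choosing the power control.

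The prediction is difficult because the factor depends on the memory, which grows while a layer is skipped. We therefore ask: *at what amplitude does the loop settle, and how rarely can a layer be sent before skipping costs power?*

### A. Related Work

First, error feedback is usually analyzed by assuming that compression removes a fraction $\delta$ of the squared norm. The authors of [4] did so for the scaled sign, and the authors of [5] treated its block-wise form. The author of [6] separated the effects of gradient noise and data heterogeneity, which enter with factors $1/\delta$ and $1/\delta^2$. Tight analyses over the class of contractive compressors are given in [7], [8]. For the scaled sign on $J$ entries, however, the best value valid for all inputs is $\delta=1/J$. Dimension-free memory bounds were obtained in [9] for a different recursion with decayed feedback.

Second, power control in FLOA has been studied for unscaled signs [10], [11], for unquantized gradients [12], and for precoded signals with reduced peaks [13]. The closest result is the amplitude estimate [1, Eq. (34)], which assumes that the contraction inequality holds with equality.

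Third, a single entry quantized with a *fixed* amplitude is a sigma-delta modulator with random input [14], or a switching random walk. Its stationary law is known [15], [16], and Lemma 1 only rederives the case that we need. In SOBAA, all entries interact through an amplitude that they generate themselves. The backlog found below resembles condensation at the slowest server of a closed queueing network [17].

### B. Motivation, Contribution, and Organization

Existing analyses give upper bounds through $\delta$. We are not aware of an earlier determination of the limiting amplitude or of the critical period. Table I compares the results, where $G$ bounds the Euclidean norm of the stochastic gradient (in mean square for [4]).

**TABLE I: Results for one layer of width $J$ and period $M$**

| Analysis | Main hypothesis | Squared amplitude | Mean-square memory per entry |
|---|---|---|---|
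| [4], $M=1$ | $\delta$-contraction | Not treated | $O(\lambda^2G^2/(J\delta^2))$ |
| [1] | $\delta$-contraction | $O(\lambda^2M^2G^2/(J\delta))$ | $O(\lambda^2M^2G^2/(J\delta^2))$ |
| This work | Independent noise and the gradient conditions of Theorems 1 and 2 | $\sim\lambda^2\max\{M\sigma^2,M^2\Vert\mu\Vert_\infty^2\}$ | $O(\lambda^2M\sigma^2)$ below the threshold |

For independent, symmetric, sub-Gaussian gradient noise, our contributions are as follows.

- We determine the long-run amplitude, including its constant, for a wide periodic layer with a nearly constant, noise-dominated gradient (Theorem 1). The gradient is nearly constant in smooth, strongly convex training with a small learning rate and bounded aggregation variance (Corollary 1).
- For arbitrary time-varying gradients below an explicit threshold, we bound the memory without any contraction assumption (Theorem 2). For smooth losses and bounded aggregation variance, this gives a nonconvex convergence bound free of $\delta$ (Corollary 2).
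- For a constant gradient, we prove converses that hold for every schedule (Theorem 3). They match the energy beyond the threshold and locate the same threshold for the memory when the largest gradient entry far exceeds the RMS entry.

Section II gives the model, and Section III analyzes it. Section IV treats the choice of the period, and Section V concludes.

## II. FLOA System Model

### A. Learning Model

The PS and $K$ devices minimize $\mathcal F=\sum_k\omega_k\mathcal F_k$, where $\omega_k=D_k/D$ is the share of the samples held by device $k$. In round $t$, this device computes

$$g_k^t=\nabla\mathcal F_k(w^t)+\xi_k^t, \tag{1}$$

where $\xi_k^t$ is gradient noise. Layer $i$ has $J_i$ entries.

### B. Compression Model

Let $s_i^t\in\{0,1\}$ indicate whether layer $i$ is sent, and let $\operatorname{sign}(0)=1$. Starting from the memory $c_k^1=0$, SOBAA with error feedback computes

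$$u_k^t=\lambda g_k^t+c_k^t,\qquad v_{k,i}^t=\frac{\|u_{k,i}^t\|_1}{J_i},\qquad \ddot u_{k,i}^t=s_i^tv_{k,i}^t\operatorname{sign}(u_{k,i}^t),\qquad c_k^{t+1}=u_k^t-\ddot u_k^t. \tag{2}$$

Most statements concern one device and one layer. We then drop $k$ and $i$, and we write $\mu^t$ for that block of $\nabla\mathcal F_k(w^t)$. On $\mathbb R^J$, we use the *normalized* notation

$$\bar x=\frac1J\sum_jx_j,\qquad \langle x,y\rangle=\frac1J\sum_jx_jy_j,\qquad \|x\|=\langle x,x\rangle^{1/2}.$$

The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are unnormalized. Scalar operations on vectors act entry-wise. As in [4],

$$\|u-v\operatorname{sign}(u)\|^2=\|u\|^2-v^2\le\Big(1-\frac1{2J}\Big)^2\|u\|^2,\qquad v=\|u\|_1/J. \tag{3}$$

### C. Aggregation Model

Device $k$ multiplies $\ddot u_{k,i}^t$ by $b_i^tD_k/h_k^t$, where $h_k^t$ is its channel gain. The PS chooses $s_i^t$ and $b_i^t>0$ from the channel gains up to round $t$. With receiver noise $z_i^t\sim\mathcal N(0,\sigma_z^2I)$, the update is

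$$w^{t+1}=w^t-\sum_k\omega_k\ddot u_k^t-a^t,\qquad a_i^t=\frac{s_i^tz_i^t}{b_i^tD}. \tag{4}$$

The fading, receiver noise and gradient noise are mutually independent, and each is independent across rounds. A transmitted symbol has power $(b_i^tD_kv_{k,i}^t/h_k^t)^2$. We therefore call $v^t$ the *amplitude*. The *energy per round*, before the channel-inversion gain, is

$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\big[s^t(v^t)^2\big]. \tag{5}$$

## III. Amplitude and Convergence Analysis

### A. Basic Assumptions

**Assumption 1** *(Gradient Noise):* All noise entries are independent and symmetric, with laws that do not depend on $t$. In each block, $\sigma^2=\mathbb E\|\xi^t\|^2>0$, and for some $\kappa\ge1$,

$$\mathbb Ee^{\theta\xi_j^t}\le e^{\kappa\sigma^2\theta^2/2}\quad\text{for all }j\text{ and }\theta\in\mathbb R.$$

The entries may have different variances.

**Assumption 2** *(Schedule):* Let $t_1<t_2<\cdots$ be the rounds in which the layer is sent, and let $t_0=0$. The schedule is of one of two types.

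1. *Periodic:* $t_n=nM$.
2. *Fading-triggered:* The fading is i.i.d. across rounds, and the gradient noise is Gaussian. The layer is sent when the current gains lie in a fixed set, or when a fixed deadline since its last transmission is reached. Here, $M=\mathbb Et_1$, and the deadline is at most $\kappa M$.

**Remark 1.** Apart from its safeguard that forces at least one layer per round, the mask of [1] is triggered in this way. After the largest admissible $b_i^t$ is substituted into [1, Eqs. (51), (52)], the age factor cancels. What remains is a fixed threshold on $\min_k(h_k^t/D_k)^2$.

The regularity of a schedule is measured by $\chi=\mathbb E\sqrt{t_1/M}$. Periodic schedules have $\chi=1$. For fading-triggered schedules, Appendix F shows that

$$\sqrt\pi/2\le\chi\le1. \tag{6}$$

**Assumption 3** *(Loss and Aggregation Error):* Each $\mathcal F_k$ is $L$-smooth, and $\mathcal F$ is bounded below. Moreover, $\mathbb E\|a^t\|_2^2\le\lambda^2\nu^2$, where $\nu$ does not depend on $t$ or $\lambda$.

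Only the two corollaries use Assumption 3. Its last condition holds if $\lambda b_i^t$ is bounded below. It excludes unrestricted inversion of Rayleigh fading at a fixed peak power.

### B. Reduction to a Folded Recursion

We sample the loop at its transmissions. Let $U^0=0$ and $U^n=u^{t_n}/(\lambda\sigma\sqrt M)$, and define

$$x^n=|U^n|,\qquad A^n=\overline{x^n},\qquad \gamma_n^2=\frac{t_{n+1}-t_n}{M}\le\kappa.$$

Then, (2) becomes

$$U^{n+1}=U^n-A^n\operatorname{sign}(U^n)+d^n+\gamma_n\zeta^{n+1}, \tag{7}$$

where $d^n$ and $\gamma_n\zeta^{n+1}$ are the sums of $\mu^t$ and of $\xi^t$ over $t_n<t\le t_{n+1}$, divided by $\sigma\sqrt M$.

Let $\mathcal H_n$ be generated by the fading up to round $t_{n+1}$, the noise of this block up to round $t_n$, and all other gradient and receiver noise. We write $\mathbb E_n$ for expectation given $\mathcal H_n$.

Noise that is still in the memory has not affected the model. Hence, $U^n$, $d^n$ and $\gamma_n$ are $\mathcal H_n$-measurable. Under Assumptions 1 and 2, $\zeta^{n+1}$, $\gamma_{n+1}$ and $\mathcal H_n$ are mutually independent. The law of $\zeta^{n+1}$ does not depend on $n$. Its entries are independent, symmetric and sub-Gaussian with variance proxy $\kappa$, and their variances $\varsigma_j^2\le\kappa$ average to one.

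Put $e^n=\operatorname{sign}(U^n)d^n$ and $\eta^{n+1}=\operatorname{sign}(U^n)\zeta^{n+1}$. By symmetry, $\eta^{n+1}$ has the same law and the same independence properties as $\zeta^{n+1}$. Moreover,

$$x^{n+1}=\big|x^n-A^n+e^n+\gamma_n\eta^{n+1}\big|. \tag{8}$$

We compare (8) with independent walks of fixed amplitude.

**Lemma 1.** Let $V\ge1$. Let $\eta,\eta_1,\eta_2,\dots$ be i.i.d., symmetric and sub-Gaussian, with variance $\varsigma^2$ and variance proxy $\kappa$. Put $W=\sup_{n\ge0}(\eta_1+\dots+\eta_n-nV)$. There is a variable $Y\ge0$, independent of $\eta$, such that $|Y-V+\eta|$ has the law of $Y$ and

$$\mathbb EY=\frac{V^2+\varsigma^2}{2V},\qquad \mathbb E(Y-V)^2=\frac{V^2}3+2\operatorname{Var}W\le\frac{V^2}{3}+\kappa^2. \tag{9}$$

Also, $\mathbb P(Y>V+z)\le Ce^{-z/C}$ for $z\ge0$, where $C$ depends only on $\kappa$.

*Proof:* See Appendix A. ∎

A *reference process* starts at some index with independent entries $y_j$. They have the laws of Lemma 1 and are independent of everything else. The process evolves by

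$$y^{n+1}=|y^n-V+\eta^{n+1}|. \tag{10}$$

It is stationary, and its entries remain independent. For $V=1$, we have $\mathbb E\overline{y^n}=1$, and we define

$$\beta^2=\mathbb E\|y^n-1\|^2\le\tfrac13+\kappa^2.$$

For Gaussian noise with equal variances, Spitzer's series for $\operatorname{Var}W$ [18] gives $\beta\approx0.77$.

The next inequality is our main tool. It uses no contraction property and no regularity of the sequence $A^n$.

**Lemma 2.** For a fixed set $S$ of entries, let $\Psi^n=J^{-1}\sum_{j\in S}x_j^ny_j^n$. Then,

$$\mathbb E[\Psi^{n+1}-\Psi^n\mid\mathcal H_n,y^n]\ge\frac1J\sum_{j\in S}\Big[\gamma_n\varsigma_j^2-Vx_j^n+(A^n-e_j^n)(V-y_j^n)\Big]. \tag{11}$$

*Proof:* By (8) and (10),

$$x_j^{n+1}y_j^{n+1}\ge(x_j^n-A^n+e_j^n+\gamma_n\eta_j^{n+1})(y_j^n-V+\eta_j^{n+1}).$$

The right-hand side has conditional mean $(x_j^n-A^n+e_j^n)(y_j^n-V)+\gamma_n\varsigma_j^2$. Subtract $x_j^ny_j^n$ and sum over $S$. ∎

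### C. Main Results

Below, $m$ and $\rho$ measure the largest entry and the RMS entry of the mean gradient. A hat denotes multiplication by $\sqrt M/\sigma$. We define the *critical period* as

$$M_\star=\sigma^2/m^2,\qquad\text{so that}\qquad \hat m^2=M/M_\star.$$

**Theorem 1.** Let Assumption 1 hold, and let the layer be periodic. Fix $\mu\in\mathbb R^J$, and put

$$m=\|\mu\|_\infty,\qquad \rho=\|\mu\|,\qquad \tau^2=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\mu^t-\mu\|^2.$$

Suppose that $\hat\rho\le1$ and $J\hat\tau\le1$. Define

$$v_\star=\lambda\max\{\sqrt M\sigma,\;Mm\},\qquad \varepsilon=\hat\rho^{2/3}+J^{-1/2}+J\hat\tau.$$

Then,

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\Big(\frac{v^{t_n}}{v_\star}-1\Big)^2\le C\varepsilon. \tag{12}$$

Consequently, every limit point of $\mathcal E_T$ equals

$$\lambda^2\max\{\sigma^2,Mm^2\}\,\big(1+O(\sqrt\varepsilon)\big). \tag{13}$$

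Moreover, a fixed set of at most $\hat\rho^{2/3}J$ entries contributes $\frac12(1-M_\star/M)^++O(\sqrt\varepsilon)$ to $v^{t_n}/v_\star$ in long-run mean. All constants depend only on $\kappa$ and an upper bound on $\hat m$.

*Proof:* See Appendix B. ∎

**Remark 2.** By (9), entries driven with normalized amplitude $V$ have mean magnitude $(V^2+1)/(2V)$. This equals $V$ only at $V=1$. If one entry needs a larger amplitude to keep up with its gradient, the ordinary entries cannot supply it. The shortfall is supplied by a backlog on a few entries. The proof must also rule out persistent oscillations of the amplitude, and Lemma 2 does this.

A constant gradient gives $\tau=0$. The following result shows that Theorem 1 also describes actual training, where the limiting local gradient reflects data heterogeneity.

**Corollary 1.** Let Assumptions 1 and 3 hold, and let all layers be periodic. Let $\mathcal F$ be strongly convex with minimizer $w^*$, and let $\mu$ be the block of $\nabla\mathcal F_k(w^*)$. Then, $\tau^2=O(\lambda)$ as $\lambda\to0$ with all else fixed. Hence, if $\hat\rho\le1$, Theorem 1 holds with $\varepsilon=\hat\rho^{2/3}+2J^{-1/2}$ for all sufficiently small $\lambda$.

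*Proof:* See Appendix E. ∎

Below the threshold, the gradient may vary arbitrarily, and we obtain a finite-horizon bound.

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that $\|\mu^t\|_\infty\le m$ and $\|\mu^t\|\le\rho\le m$ almost surely for all $t$, and that

$$\sqrt M\,(m+\beta\rho)\le(\chi-\epsilon_0)\,\sigma \tag{14}$$

for some $\epsilon_0>0$. Then, for every $J$ and every $T\ge M$,

$$\frac1T\sum_{t=1}^T\mathbb E\|c^t\|^2\le C\lambda^2M\sigma^2. \tag{15}$$

Moreover, $\limsup_T|\mathcal E_T/(\lambda\sigma)^2-1|\le C\hat\rho$. The constant $C$ depends only on $\epsilon_0$ and $\kappa$.

*Proof:* See Appendix C. ∎

**Corollary 2.** Let Assumption 3 hold, and let every block satisfy the hypotheses of Theorem 2 with the same $\epsilon_0$ and $\kappa$. For $\lambda\le1/(2L)$ and $T\ge\max_iM_i$,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal F(w^t)\|_2^2\le\frac{4\Delta}{\lambda T}+2\lambda L(\sigma_{\rm tot}^2+\nu^2)+C\lambda^2L^2\sum_{k,i}\omega_kM_iJ_i\sigma_{k,i}^2, \tag{16}$$

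where $\Delta=\mathcal F(w^1)-\inf\mathcal F$ and $\sigma_{\rm tot}^2=\sum_{k,i}\omega_k^2J_i\sigma_{k,i}^2$.

*Proof:* See Appendix E. ∎

Here, $J_i\sigma_{k,i}^2$ is the total noise variance of a block. Thus, the memory enters (16) only at the order of the noise collected during one gap. For one layer with $M=1$, the corresponding term in [6] carries a factor $1/\delta$, which is $J$ for the scaled sign. Under our stronger hypotheses, (16) removes that factor.

## IV. Selection of the Skipping Period

### A. Limits for All Schedules

A different schedule, even one that observes the gradients, cannot postpone the threshold.

**Theorem 3.** Let $\mu^t=\mu\ne0$ be constant, with $m=\|\mu\|_\infty$ and $\rho=\|\mu\|$. Assume only that the noise is a martingale difference sequence with $\mathbb E\|\xi^t\|^2\le\sigma^2$. Consider any causal schedule with $\limsup_TT^{-1}\sum_{t\le T}\mathbb Es^t\le1/M$.

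1. Let any encoder send $s^tv^tp^t$, with $v^t\ge0$ and $p^t\in\{\pm1\}^J$. Let $c^{T+1}=\sum_{t\le T}(\lambda g^t-s^tv^tp^t)$. If $\mathbb E\|c^T\|=o(T)$, then
$$\liminf_{T\to\infty}\mathcal E_T\ge\lambda^2Mm^2. \tag{17}$$
2. For the encoder (2),
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|c^t\|\ge\lambda\,\frac{Mm^2-\sigma^2-\rho^2}{2\rho}. \tag{18}$$

*Proof:* See Appendix F. ∎

For $M\ge M_\star$, (13) matches (17) as $\varepsilon\to0$. Periodic SOBAA thus finds the smallest possible one-bit energy without knowing $m$. We claim no such optimality below $M_\star$, where another encoder may trade a larger memory for less energy.

Now fix $M/M_\star$ and let $\rho/m\to0$. By (15), the normalized memory of a periodic layer stays bounded when $M<M_\star$. By (18), it diverges under every schedule when $M>M_\star$. If $\mu$ has one nonzero entry, its mean square then exceeds (15) by a factor of order at least $J$. For fading-triggered schedules, (6) gives boundedness for $M<(\pi/4)M_\star$.

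### B. Consequences for Power Control

At the deadline, the estimate [1, Eq. (34)] of $v^2$ equals $2(2-\delta)\lambda^2M^2G^2/(J\delta)$. Any valid gradient bound has $G^2\ge J\sigma^2$. For $M\le M_\star$, this estimate therefore exceeds $v_\star^2$ by a factor of at least $2M/\delta$.

In the setting of Theorem 1, the PS can instead budget for the amplitude $(1+r)v_\star$. By Chebyshev's inequality, the expected long-run fraction of transmissions above this budget is at most $C\varepsilon/r^2$. This is an outage guarantee, not a hard peak guarantee.

For fixed channel gains and a power limit $P$, the largest admissible $b_i^t$ then gives the following aggregation error per round for the layer:

$$\frac{J\sigma_z^2}{M(b_i^tD)^2}=\frac{(1+r)^2\lambda^2J\sigma_z^2}{P}\max_k\frac{\omega_k^2\max\{\sigma_k^2,Mm_k^2\}}{h_k^2}. \tag{19}$$

Periodic skipping never lowers (19), because it exchanges many weak transmissions for a few strong ones. It leaves (19) unchanged for $M\le\min_k\sigma_k^2/m_k^2$, while dividing the number of channel uses by $M$.

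## V. Conclusion

For wide periodic layers with independent gradient noise and a nearly constant, noise-dominated gradient, we determined the long-run amplitude of SOBAA. Skipping costs asymptotically no energy until the largest gradient entry, accumulated over one gap, reaches the accumulated RMS noise. Beyond that point, a backlog on a few entries raises the amplitude to the least value that any one-bit encoder needs.

The results are analytical, and we report no experiments. Independence across entries idealizes mini-batch noise, and only Theorem 3 covers exact gradients. Theorem 1 gives no rate of approach to the long-run state. The exact amplitude when $\hat\rho$ is not small remains open, as does the exact threshold for fading-triggered schedules.

## Appendix

### A. Proof of Lemma 1

The sequence $\exp\{\frac2\kappa(\eta_1+\dots+\eta_n-nV)\}$ is a supermartingale. Hence, $\mathbb P(W>z)\le e^{-2z/\kappa}$ and $\mathbb EW^2\le\kappa^2/2$.

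By Lindley's identity [18], $(W+\eta-V)^+$ has the law of $W$. Thus, $Z=(W+\eta-V)^-$ has mean $V$. Let $Q$ be an independent variable with density $\mathbb P(Z>z)/V$ on $z>0$, and set $Y=W+Q$.

Write $\varphi$ for characteristic functions at a frequency $f\ne0$, so that $\varphi_Q=(\varphi_Z-1)/(\mathrm ifV)$. The identity $e^{\mathrm ifz^+}+e^{-\mathrm ifz^-}=1+e^{\mathrm ifz}$ gives

$$\varphi_W\,(1-\varphi_\eta e^{-\mathrm ifV})=1-\varphi_Z^*=\mathrm ifV\varphi_Q^*. \tag{20}$$

Multiplying by $\varphi_Q$ shows that $\varphi_Y-\varphi_{Y-V+\eta}$ is purely imaginary. Hence, $Y$ and $|Y-V+\eta|$ have the same cosine transform, and thus the same law.

Solving (20) for $\varphi_Q$ and using that $\varphi_\eta$ is real, we obtain

$$\operatorname{Re}\varphi_Y=|\varphi_W|^2\varphi_\eta\,\frac{\sin fV}{fV}.$$

Therefore, $Y$ has the law of $|W-W'+\eta+\Xi|$, where the terms are independent, $W'$ is a copy of $W$, and $\Xi$ is uniform on $[-V,V]$. This gives the tail bound and $\mathbb EY^2=2\operatorname{Var}W+\varsigma^2+V^2/3$. Stationarity gives $\mathbb EY^2=\mathbb E(Y-V)^2+\varsigma^2$, and both formulas in (9) follow. ∎

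### B. Proof of Theorem 1

Here, $\gamma_n=1$. Put $V=\max\{1,\hat m\}$, so that $v^{t_n}/v_\star=A^n/V$. Put $d=\sqrt M\mu/\sigma$ and $r^n=d^n-d$. By Jensen's inequality, the Cesàro means of $\mathbb E\|r^n\|^2$ have upper limit at most $\hat\tau^2$.

By (3) and (7),

$$\|U^{n+1}\|\le\Big(1-\frac1{2J}\Big)\|U^n\|+\|d^n+\gamma_n\zeta^{n+1}\|. \tag{21}$$

Young's convolution inequality then gives $\sum_{n\le N}\mathbb E\|U^n\|^2\le CJ^2N$ for large $N$. In particular, $\mathbb E\|U^N\|^2=O(N)$ at fixed $J$.

Take any sequence $N\to\infty$. Pass to a subsequence along which the finitely many means $N^{-1}\sum_{n<N}\mathbb E[\cdot]$ used below converge, and denote their limits by $\mathbb E^\circ$.

Let $B=\{j:|d_j|>\hat\rho^{2/3}\}$ and $q^n=J^{-1}\sum_{j\in B}x_j^n$. By Markov's inequality, $|B|\le\hat\rho^{2/3}J$.

*1) Drift balance.* Sum (7) in an entry with $|d_j|=\hat m$. Since $\mathbb E|U_j^N|=o(N)$ and $|r_j^n|\le\sqrt J\|r^n\|$,

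$$\mathbb E^\circ A\ge\hat m-\sqrt J\hat\tau\ge\hat m-\varepsilon. \tag{22}$$

*2) Energy balance.* By (3) and (7),

$$\mathbb E\|U^{n+1}\|^2=\mathbb E\Big[\|U^n\|^2-(A^n)^2+2\langle d^n,U^n-A^n\operatorname{sign}(U^n)\rangle+\|d^n\|^2\Big]+1.$$

The inner product is at most $\langle|d|,x^n\rangle+\hat\rho A^n+\|r^n\|\|U^n\|$. Also, $\mathbb E^\circ[\|r\|\|U\|]\le CJ\hat\tau$ and $\mathbb E^\circ\|d^n\|^2\le C\varepsilon$. Summing and discarding $\mathbb E\|U^N\|^2\ge0$, we obtain

$$\mathbb E^\circ A^2\le1+2\mathbb E^\circ\langle|d|,x\rangle+2\hat\rho\,\mathbb E^\circ A+C\varepsilon.$$

The bound $\langle|d|,x\rangle\le VA$ first gives $\mathbb E^\circ A^2\le C$. The bound $\langle|d|,x\rangle\le Vq+\hat\rho^{2/3}A$ then gives

$$\mathbb E^\circ A^2\le1+2V\mathbb E^\circ q+C\varepsilon. \tag{23}$$

*3) Correlation balance.* Apply Lemma 2 with this $V$ and with $S$ the complement of $B$. By the Cauchy–Schwarz inequality, $\mathbb E\Psi^N=O(\sqrt N)$. Hence, the right-hand side of (11) has a nonpositive long-run mean. Its four terms satisfy the following.

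- We have $J^{-1}\sum_S\varsigma_j^2\ge1-\kappa\hat\rho^{2/3}$.
- We have $J^{-1}\sum_Sx_j=A-q$.
- By (9), $J^{-1}\sum_S(V-y_j)$ has mean $(V^2-1)/(2V)+O(\hat\rho^{2/3})$ and variance $O(1/J)$. Since $\mathbb E^\circ A^2\le C$, its product with $A$ has long-run mean $\frac{V^2-1}{2V}\mathbb E^\circ A+O(\varepsilon)$.
- The term containing $e^n$ is at most $\|d^n\|\|y^n-V\|$ in absolute value, and this has long-run mean $O(\varepsilon)$.

Therefore,

$$2V\mathbb E^\circ q\le(V+V^{-1})\,\mathbb E^\circ A-2+C\varepsilon. \tag{24}$$

*4) Combination.* Inserting (24) into (23) gives $\mathbb E^\circ A^2\le(V+V^{-1})\mathbb E^\circ A-1+C\varepsilon$. Equivalently,

$$\mathbb E^\circ(A-V)^2\le(V-V^{-1})(V-\mathbb E^\circ A)+C\varepsilon.$$

If $V=1$, the first term on the right vanishes. If $V=\hat m>1$, it is at most $V\varepsilon$ by (22). The initial sequence was arbitrary, so (12) follows.

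Every limit point of $\mathcal E_T$ has the form $\lambda^2\sigma^2\mathbb E^\circ A^2$, which gives (13). Finally, (12), (23) and (24) give $2V\mathbb E^\circ q=V^2-1+O(\sqrt\varepsilon)$. Dividing by $2V^2$ proves the last claim. ∎

### C. Proof of Theorem 2

The hypotheses give $\|d^n\|_\infty\le\gamma_n^2\hat m$ and $\|d^n\|\le\gamma_n^2\hat\rho$, where $\hat\rho\le\hat m\le1$ and $\hat m+\beta\hat\rho\le\chi-\epsilon_0$. We use a multi-step exponential drift argument in the manner of [19]. It rests on the following bound, which is uniform over the current memory.

**Lemma 3.** For $N\ge2$ and $R=4\kappa^2N^3$, almost surely,

$$\sum_{l=0}^{N-1}\mathbb E_n[A^{n+l}\wedge R]\ge N(\chi-\beta\hat\rho)-C\log N-\frac{CN^2}{\sqrt J}, \tag{25}$$

where $C$ depends only on $\kappa$.

*Proof:* See Appendix D. ∎

*1) One step.* For $0<\theta\le1$, let $\Lambda^n=\overline{e^{\theta x^n}}$. We first show that

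$$\overline{e^{\theta|x-A|}}\le e^{-\theta(A\wedge R)}\Lambda+C(\theta,R). \tag{26}$$

The entries with $x_j\ge A$ contribute at most $e^{-\theta A}\Lambda$. The other entries contribute at most $e^{\theta A}$.

The latter entries also contribute at most $1+\Lambda/(\theta A)$. Indeed, convexity gives $e^{\theta(A-x_j)}\le1+e^{\theta A}(A-x_j)/A$, and

$$\overline{(A-x)^+}=\overline{(x-A)^+}\le e^{-\theta A}\Lambda/\theta.$$

Choose $R'\ge R$ with $e^{-\theta R'}+1/(\theta R')\le e^{-\theta R}$. Using the first bound for $A\le R'$ and the second for $A>R'$ proves (26).

For real $z$, we have $\mathbb E_ne^{\theta|z+\gamma_n\eta_j^{n+1}|}\le e^{\kappa^2\theta^2/2}(e^{\theta|z|}+1)$. Together with (8) and (26), this gives

$$\mathbb E_n\Lambda^{n+1}\le e^{-\theta X_n}\Lambda^n+C_1,\qquad X_n=(A^n\wedge R)-\gamma_n^2\hat m-\frac{\kappa^2\theta}2. \tag{27}$$

Here, $X_n$ is $\mathcal H_n$-measurable, and $|X_n|\le R$.

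*2) One window.* Let $\Sigma=X_n+\dots+X_{n+N-1}$. Iterating (27) gives

$$\mathbb E_n[\Lambda^{n+N}e^{\theta\Sigma}]\le\Lambda^n+C_2,\qquad C_2=NC_1e^{\theta NR}.$$

By Lemma 3, and since $\mathbb E_n\gamma_{n+l}^2=1$ for $l\ge1$,

$$\mathbb E_n\Sigma\ge N\epsilon_0-\kappa-C\log N-CN^2/\sqrt J-N\kappa^2\theta/2.$$

Choose first $N$, then $J_0$, and then $\theta$, depending only on $\epsilon_0$ and $\kappa$. We can arrange that $\mathbb E_n\Sigma\ge N\epsilon_0/2$ for $J\ge J_0$, that $\theta NR\le1$, and that

$$\mathbb E_ne^{-\theta\Sigma}\le1-\theta N\epsilon_0/2+(\theta NR)^2=:\phi^2<1.$$

By the Cauchy–Schwarz inequality, $\mathbb E_n\sqrt{\Lambda^{n+N}}\le\phi\sqrt{\Lambda^n}+\sqrt{C_2}$. Since $\Lambda^0=1$ and (27) controls the first $N$ indices, $\sup_n\mathbb E\sqrt{\Lambda^n}\le C$.

The inequality $(z^+)^2\le2e^z$, applied to $z=\theta x_j-\log\Lambda$, gives $\theta\|x\|\le\log\Lambda+\sqrt2$. Therefore,

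$$\sup_n\mathbb E\|U^n\|^4\le C. \tag{28}$$

For $J<J_0$, (28) follows directly from (21) and Minkowski's inequality.

*3) Return to rounds.* For $t_n<t\le t_{n+1}$,

$$c^t=\lambda\sigma\sqrt M\big(U^n-A^n\operatorname{sign}(U^n)\big)+\lambda\sum_{t_n<t'<t}g^{t'}.$$

The schedule is independent of the noise. For each fixed $t$, the second term thus has mean square at most $2\lambda^2(\kappa^2M^2\rho^2+\kappa M\sigma^2)\le C\lambda^2M\sigma^2$.

Each index $n$ serves at most $\kappa M$ rounds. Hoeffding's inequality gives $\mathbb P(t_n<T)\le e^{-n/(2\kappa^2)}$ for $n\ge2T/M$. By (28),

$$\sum_n\mathbb E\big[\|U^n\|^2\mathbf 1\{t_n<T\}\big]\le C\sum_n\mathbb P(t_n<T)^{1/2}\le CT/M.$$

These bounds prove (15).

Finally, (2) and (3) give the identity

$$T\mathcal E_T+\mathbb E\|c^{T+1}\|^2=\sum_{t=1}^T\mathbb E\big[2\lambda\langle\mu^t,c^t\rangle+\lambda^2\|\mu^t\|^2+\lambda^2\|\xi^t\|^2\big]. \tag{29}$$

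By (28), $\mathbb E\max_{n\le T}\|U^n\|^2=O(\sqrt T)$, so $\mathbb E\|c^{T+1}\|^2=o(T)$. The energy claim now follows from (15) and (29). ∎

### D. Proof of Lemma 3

Condition on $\mathcal H_n$ and relabel $n=0$, so that $x^0$ is deterministic. Let $\alpha_l=\mathbb EA^l$.

*1) Fluctuations.* The map $x\mapsto|x-\bar x|$ is nonexpansive in $\|\cdot\|$, because it is an orthogonal projection followed by absolute values. Each input in (8) satisfies $\mathbb E\|e^l+\gamma_l\eta^{l+1}\|^2\le4\kappa^2$. Comparing (8) with the deterministic zero-input trajectory from $x^0$ gives

$$\operatorname{Var}A^l\le(2\kappa N)^2,\qquad l<N. \tag{30}$$

*2) The bound without truncation.* We show that $\sum_{l<N}\alpha_l$ is at least the right-hand side of (25). This is immediate if the sum exceeds $N$. Otherwise, every $\alpha_l\le N$, and there is a last index $\ell<N$ with $\alpha_\ell\le1$.

Start a reference process with $V=1$ at index $0$, and let $S$ contain all entries. Then, (11) gives

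$$\mathbb E[\Psi^{l+1}-\Psi^l]\ge\mathbb E\Big[\gamma_l-A^l\overline{y^l}-\hat\rho\gamma_l^2\|y^l-1\|\Big].$$

Since $\mathbb E\overline{y^l}=1$ and $\operatorname{Var}\overline{y^l}\le\beta^2/J$, (30) gives $\mathbb E[A^l\overline{y^l}]\le\alpha_l+CN/\sqrt J$. For $l\ge1$, the variable $\gamma_l$ is independent of $y^l$, with $\mathbb E\gamma_l=\chi$ and $\mathbb E\gamma_l^2=1$. For $l=0$, we use $\gamma_0^2\le\kappa$. Since $\Psi^0\ge0$, summing gives

$$\sum_{l<\ell}\alpha_l\ge\ell(\chi-\beta\hat\rho)-C-CN^2/\sqrt J-\mathbb E\Psi^\ell. \tag{31}$$

By (8), $x^\ell\le x^0+H$ entry-wise, where

$$H=\sum_{l<\ell}\big(A^l+|e^l+\gamma_l\eta^{l+1}|\big),\qquad \mathbb E\|H\|^2\le CN^4.$$

For any $z>0$,

$$\Psi^\ell\le zA^\ell+\langle x^0+H,(y^\ell-z)^+\rangle.$$

We have $\alpha_\ell\le1$ and $\overline{x^0}=\alpha_0\le N$. The tail bound of Lemma 1 and the Cauchy–Schwarz inequality therefore give $\mathbb E\Psi^\ell\le z+CN^2e^{-z/C}$. Taking $z$ to be a large multiple of $\log N$ gives $\mathbb E\Psi^\ell\le C\log N$.

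Finally, $\alpha_\ell\ge0$, and $\alpha_l>1\ge\chi$ for $\ell<l<N$. Adding these terms to (31) proves the bound.

*3) Truncation.* If some $\alpha_l\ge R/2$, then (30) gives $\mathbb E[A^l\wedge R]\ge R/2-2\kappa N\ge N$, which implies (25). Otherwise, the inequality $(z-R/2)^+\le z^2/(2R)$ gives

$$\mathbb E(A^l-R)^+\le\frac{\operatorname{Var}A^l}{2R}\le\frac1{2N}$$

for every $l$. Truncation then lowers the sum by at most $1/2$. ∎

### E. Proof of Corollaries 1 and 2

We use the virtual iterate of [3], [4], namely $\tilde w^t=w^t-\sum_k\omega_kc_k^t$. By (2) and (4),

$$\tilde w^{t+1}=\tilde w^t-\lambda\sum_k\omega_kg_k^t-a^t.$$

Both kinds of noise are conditionally centered. By smoothness and the inequality $-p^\top p'\le\frac12\|p-p'\|_2^2-\frac12\|p'\|_2^2$,

$$\mathbb E\mathcal F(\tilde w^{t+1})\le\mathbb E\mathcal F(\tilde w^t)-\frac\lambda2(1-\lambda L)\,\mathbb E\|\nabla\mathcal F(w^t)\|_2^2+\frac{\lambda L^2}2\mathbb E\|w^t-\tilde w^t\|_2^2+\frac{\lambda^2L}2(\sigma_{\rm tot}^2+\nu^2).$$

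Let $\Gamma_T$ denote the left-hand side of (16). For $\lambda\le1/(2L)$, summation and Jensen's inequality give

$$\Gamma_T\le\frac{4\Delta}{\lambda T}+2\lambda L(\sigma_{\rm tot}^2+\nu^2)+\frac{2L^2}T\sum_{t\le T}\sum_k\omega_k\mathbb E\|c_k^t\|_2^2. \tag{32}$$

Inserting (15) proves Corollary 2.

For Corollary 1, (3) gives $\|c^{t+1}\|\le(1-s^t/(2J))(\|c^t\|+\lambda\|g^t\|)$ in each block. With one transmission every $M$ rounds, Young's convolution inequality gives

$$\sum_{t\le T}\|c^t\|^2\le(2JM\lambda)^2\sum_{t\le T}\|g^t\|^2.$$

If $\mathcal F$ is $L_0$-strongly convex, then

$$\|\nabla\mathcal F_k(w)-\nabla\mathcal F_k(w^*)\|_2\le(L/L_0)\|\nabla\mathcal F(w)\|_2. \tag{33}$$

Hence, the last term of (32) is at most $C'\lambda^2(1+\Gamma_T)$, where $C'$ does not depend on $\lambda$ or $T$. Each $\Gamma_T$ is finite because the recursion has linear growth. For small $\lambda$, rearranging gives $\limsup_T\Gamma_T=O(\lambda)$. By (33), $\tau^2=O(\lambda)$. ∎

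### F. Proof of Theorem 3 and of (6)

For the first claim, consider an entry with $|\mu_j|=m$. The definition of $c^{T+1}$ gives

$$\mathbb E\sum_{t\le T}s^tv^t\ge\lambda Tm-\sqrt J\,\mathbb E\|c^{T+1}\|=\lambda Tm-o(T).$$

By the Cauchy–Schwarz inequality, the square of the left-hand side is at most $T\mathcal E_T\sum_{t\le T}\mathbb Es^t$. This proves (17).

For the second claim, we may assume that the left-hand side $\Omega$ of (18) is finite. The identity (29) holds for every causal schedule. It gives $\mathbb E\|c^{T+1}\|^2=O(T)$, so (17) applies. It also gives

$$\limsup_T\mathcal E_T\le2\lambda\rho\Omega+\lambda^2(\rho^2+\sigma^2).$$

Comparing the two bounds proves (18).

The upper bound in (6) is Jensen's inequality. The lower bound uses a standard comparison from reliability theory [20]. The gap $t_1$ is a geometric variable truncated at the deadline, so its mean remaining length never exceeds $M$. Thus, $\psi(z)=\mathbb E(t_1-z)^+$ satisfies $\psi\le-M\psi'$ almost everywhere, which gives $\psi(z)\le Me^{-z/M}$. Therefore,

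$$\mathbb E\sqrt{t_1}=\frac14\int_0^\infty\frac{M-\psi(z)}{z^{3/2}}\,dz\ge\frac14\int_0^\infty\frac{M(1-e^{-z/M})}{z^{3/2}}\,dz=\frac{\sqrt{\pi M}}2.\qquad∎$$
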